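# Polynomial MPC for constrained LTI systems with nearly minimal rest-to-rest time and a size independent of the time scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A model predictive controller for tracking can have the maximal domain of attraction with the minimal horizon, and still be arbitrarily slower than the plant permits. This paper shows that speed does not require an optimization problem that grows with the length of the maneuver. We consider controllable, undisturbed, discrete-time linear systems with $n$ states, $m$ inputs and compact convex constraints, and setpoints that keep a relative margin $\theta$ to the constraints. We prove that any two such setpoints are joined, within a factor $1+\varepsilon$ of the minimum time (rounded up), by an admissible trajectory that is a polynomial in time of degree

$$O\big(\varepsilon^{-1}\,[\,n\log(2n/\varepsilon)+\log(m/\theta)\,]\big).$$

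The bound does not depend on the system matrices, the shape of the constraints or the minimum time. For one input, $\theta=1/4$, small $\varepsilon$ and $n=4k+2\ge\log(1/\varepsilon)$, it is optimal up to the logarithmic factor. It leads to a stabilizing controller that remains feasible under arbitrary changes of such setpoints. The controller is nearly time-optimal from rest, and from a moving state it loses an additional time that is linear in the stopping time. For rational data and polytopic constraints we also obtain a fully polynomial approximation scheme for the minimum rest-to-rest time.

## 1. Introduction

Model Predictive Control (MPC) enforces constraints by optimizing over a finite number $N$ of future steps. A small $N$ is cheap, but it restricts both the states that can be controlled and the speed at which the plant can be moved.

The first restriction has received much attention. MPC for Tracking (MPCT) [12] lets the prediction end at an artificial equilibrium, so that no change of setpoint destroys feasibility. Terminal constraints built from controllable sets [11] or from polyhedral Lyapunov functions [7] recover the maximal domain of attraction with a fixed horizon. Anderson, D'Jorge, González, Ferramosca and Actis [1] combine these ideas. Their layers of controllable sets do not depend on the setpoint, and their horizon can be as short as the controllability index. On a double integrator they report that the short horizon costs about 2% in performance.

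This raises the question of what a small problem costs in general. Once it is near the equilibria, the controller of [1] coincides with MPCT, and the plant must always be able to stop within $N$ steps. Krupa, Limon and Alamo [10] observed that this limits the velocity. In Section 2.1 we quantify the effect: a maneuver that is possible in $T^*$ steps can take of the order of $(T^*)^n$ steps. Direct minimum-time formulations such as [2] avoid this loss, but their size grows with $T^*$, which is unbounded as the sampling period decreases.

Many parametrizations describe a long maneuver with few variables. Examples are move blocking [4], harmonic artificial references [10], and polynomial or spline profiles for a flat output [6, 15, 18, 19]. The closest to ours is that of Henrion and Lasserre [9], who impose constraints on polynomial trajectories through linear matrix inequalities. To our knowledge, no bound is known for any of these methods on the number of parameters that brings every plant of a given order close to its minimum time. The existence of such a bound is not evident. Time-optimal inputs can switch arbitrarily often, the plant can be almost uncontrollable, and the constraints must hold exactly.

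In this work we prove such a bound for nominal controllable systems, with any number of inputs, any compact convex constraints, and setpoints with margin $\theta>0$. The results are the following.

* Polynomials of a degree that depends only on $n,m,\theta,\varepsilon$ perform every rest-to-rest change in $\lceil(1+\varepsilon)T^*\rceil$ steps (Theorem 3.7).
* For one input and fixed $\theta$ this degree is $O(\varepsilon^{-1}n\log(2n/\varepsilon))$. For $n=4k+2$, $\theta=1/4$ and small $\varepsilon$, degree $\Omega(n\,\varepsilon^{-n/(n+2)})$ is necessary (Theorem 4.1).
* An MPC over these polynomials is recursively feasible and asymptotically stable, with explicit bounds on the settling time (Theorem 3.8). The layers of [1] are needed only to start it outside the domain of MPCT, and with them it has the maximal domain of attraction.
* For rational data and polytopic constraints, a nearly time-optimal rest-to-rest maneuver can be computed in polynomial time (Corollary 3.9).

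The proof begins with a fact familiar from input shaping and moving-average trajectory generators [17, 3]: an average of delayed copies of an admissible maneuver is admissible. The main new step is Lemma 3.4. It writes the averaged maneuver as a superposition of $n$-step maneuvers, with a bound that involves no condition number of the plant.

Section 1.1 fixes the notation and Section 2 states the problem. The controller is described in Section 3 and analyzed in Sections 3.1 and 3.2. Section 4 gives the example behind the lower bound, and Section 5 concludes.

### 1.1. Notation

We write $I_k:=\{0,\dots,k\}$ and $\|x\|_Q^2:=x'Qx$. A state-input pair is $z=(x,u)\in\mathbb R^p$, with $p=n+m$. Superscripts pass to the components, as in $z^*=(x^*,u^*)$, and a function $P$ with values in $\mathbb R^p$ has components $P_x$ and $P_u$. For a scalar function we put $\|\varphi\|_{C^n}:=\max_{j\le n}\max_{[-1,1]}|\varphi^{(j)}|$. A constant is *absolute* if it depends on no data.

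## 2. Problem statement and preliminaries

The plant is

$$x(i+1)=Ax(i)+Bu(i),\qquad (x(i),u(i))\in\mathcal Z, \tag{2.1}$$

with $x(i)\in\mathbb R^n$ and $u(i)\in\mathbb R^m$.

**Assumption 2.1.** *The set $\mathcal Z\subset\mathbb R^p$ is compact and convex, with nonempty interior. The controller has access to $x(i)$, and $(A,B)$ is a controllable pair.*

We denote by $\|\cdot\|$ the norm on $\mathbb R^p$ whose unit ball is $\mathcal Z-\mathcal Z$. Any two points of $\mathcal Z$ are therefore at distance at most 1.

**Definition 2.2 (Setpoint).** *Fix $\theta\in(0,1/2]$. A setpoint is a pair $z=(x,u)$ with $x=Ax+Bu$ and $z+\theta(\mathcal Z-\mathcal Z)\subseteq\mathcal Z$. The compact convex set of all setpoints is $\mathcal Z_s^\theta$, and we assume that it is nonempty.*

Every interior equilibrium is a setpoint for small $\theta$. Boundary equilibria have to be excluded in general. For instance, the system $x^+=2x+u$ with $|x|,|u|\le1$ cannot leave $x=1$.

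**Definition 2.3 (Transfer and minimum time).** *A trajectory is a sequence $w=(x,u)$ that satisfies the dynamics in (2.1). It is admissible if its values lie in $\mathcal Z$. A transfer of length $T$ between setpoints $z^0$ and $z^1$ is a trajectory on $\mathbb Z$ with $w(i)=z^0$ for $i<0$ and $w(i)=z^1$ for $i\ge T$. The least number of steps in which an admissible trajectory takes a state $x$ to a state $\bar x$ is $T^*(x,\bar x)$.*

In particular, $T^*(x^0,x^1)$ is the least length of an admissible transfer. The next lemma is the standard staircase argument (see, e.g., [13]).

**Lemma 2.4 (Staircase).** *Let $w$ be a transfer of length $T$ between setpoints $z^0$ and $z^1$, not necessarily admissible. If $b>0$ and $\|w(i)-z^0\|\le b$ for all $i$, then $T^*(x^0,x^1)\le\lceil b/\theta\rceil T$.*

*Proof.* Let $q=\lceil b/\theta\rceil$ and $z_k=z^0+(k/q)(z^1-z^0)$. Each $z_k$, $k\in I_q$, is a setpoint. Hence $z_k+(w-z^0)/q$ is an admissible transfer from $z_k$ to $z_{k+1}$ for $k<q$. Concatenate these transfers. ∎

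Controllability provides a transfer of length $n$ for which $w-z^0$ is linear in $z^1-z^0$. It follows that

$$T_{\max}:=\max\{T^*(x^0,x^1): z^0,z^1\in\mathcal Z_s^\theta\}<\infty .$$

**Definition 2.5 (Controllable sets and stopping time).** *The set $S_k$ consists of the states that an admissible trajectory takes to the state of some setpoint in $k$ steps, and $S_\infty:=\bigcup_kS_k$. The stopping time of $x\in S_\infty$ is $T_s(x):=\min\{k:x\in S_k\}$.*

**Remark 2.6.** The sets $S_k$ are nested, and $S_n$ contains a neighborhood of the state $x^*$ of every setpoint. By Lemma 2.4, $S_\infty$ is therefore exactly the set of states from which some admissible trajectory converges to $x^*$. No controller has a larger domain of attraction.

### 2.1. Settling time of short-horizon MPC for tracking

With a terminal equality constraint and horizon $N$, MPCT visits only states that can reach an equilibrium in $N$ steps. The same holds for the controller of [1] when it starts at rest [1, Property 3.3].

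**Proposition 2.7 (Price of a short horizon).** *For all integers $n\ge2$ and $h\ge1$ there are a system of order $n$ and two setpoints, with $\theta=1/4$, such that $T^*\le2nh$. Every admissible transfer between them whose states can all reach an equilibrium in $N$ steps has length at least $h^n/N^{n-1}$.*

*Proof.* Take $x_j^+=x_j+x_{j+1}$ for $j<n$ and $x_n^+=x_n+u$, with $|u|\le1$ and $|x_j|\le2h^n$. The setpoints are the equilibria with $x_1=0$ and $x_1=h^n$.

Let $x_1(\cdot)$ be a step of height $h^n$ at time $n$, filtered $n$ times by a moving average of $2h$ samples. Its $j$-th difference is bounded by $h^{n-j}$ for $j\le n$. This defines an admissible transfer of length $2nh$.

Along any admissible $N$-step path to an equilibrium we have successively $|x_n|\le N$, $|x_{n-1}|\le N^2$, and so on up to $|x_2|\le N^{n-1}$. Since $x_2$ is the increment of $x_1$, the second claim follows. ∎

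Our goal is to remove this loss while keeping the size of the on-line problem independent of $T^*$.

## 3. The proposed MPC

Fix an accuracy $\varepsilon\in(0,1]$ and put

$$M:=\Big\lceil40\,n\log_2\frac{400n}{\varepsilon}+4\log_2\frac m\theta\Big\rceil,\qquad d:=\Big\lceil\frac{360M}{\varepsilon}\Big\rceil . \tag{3.1}$$

The numerical constants are chosen to keep the proofs short and are far too large to serve as a tuning rule.

**Definition 3.1 (Plan).** *A plan of length $T$ from $x$ to $\bar x$ is a polynomial $P:\mathbb R\to\mathbb R^p$ of degree at most $d$ such that*

$$P_x(0)=x,\qquad P_x(T)=\bar x, \tag{3.2}$$
$$P_x(j+1)=AP_x(j)+BP_u(j),\qquad j\in I_{T-1}, \tag{3.3}$$
$$P(t)\in\mathcal Z,\qquad t\in\mathbb T, \tag{3.4}$$

*where $\mathbb T=I_{T-1}$ if $T\le d$ and $\mathbb T=[0,T-1]$ if $T>d$. The convex set of these plans is $\mathcal F(x,\bar x,T)$.*

For $T\le d$, interpolation turns every admissible $T$-step trajectory into a plan, so these are the usual MPC constraints. For $T>d$, condition (3.3) is an identity between polynomials.

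The controller stores an artificial setpoint $z^a$ and a counter $T$, in the manner of variable-horizon MPC [16]. Given positive definite $Q$ and $R$, the cost is

$$V_T(P,z^a)=\sum_{j=0}^{T-1}\|P_x(j)-x^a\|_Q^2+\|P_u(j)-u^a\|_R^2 .$$

At each sample, with state $x$ and requested setpoint $z^*\in\mathcal Z_s^\theta$, it proceeds as follows.

**Step 1 (only if $T=0$).** Test whether $\mathcal F(x,x^*,T')\neq\emptyset$ for $T'=1,2,4,\dots$ until the test succeeds. Then bisect between the last failure and the first success. This gives a feasible length $\hat T$ such that $\hat T=1$ or $\hat T-1$ is infeasible. Set $T:=\hat T$ and $z^a:=z^*$.

**Step 2.** Solve

$$\min\{V_T(P,z^a): P\in\mathcal F(x,x^a,T)\}, \tag{3.5}$$

apply $P_u(0)$ for a minimizer $P$, and decrease $T$ by one.

If the plant starts at a setpoint, we may take it as $z^a$ and put $T=0$. For a general $x\in S_\infty$ we use the layers of [1]. From now on $N$ is the controllability index.

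**Initialization.** While $x\in S_{(k+1)N}\setminus S_{kN}$ for some $k\ge1$, steer the state to $S_{kN}$ in $N$ steps. Once $x\in S_N$, solve the MPCT problem

$$\min\{V_N(P,z^a)+\|z^a-z^*\|_I^2:\ z^a\in\mathcal Z_s^\theta,\ P\in\mathcal F(x,x^a,N)\}. \tag{3.6}$$

Store $z^a$, put $T=N$ and continue with Step 2. The initialization ends when the counter first reaches zero, which takes at most $T_s(x(0))+N$ steps.

**Remark 3.2.** Problem (3.5) is convex and has $p(d+1)$ variables, whatever the value of $T$. If $\mathcal Z$ is a polytope and $T>d$, each facet requires one scalar polynomial to be nonnegative on an interval. By the Markov–Lukács theorem this is expressed exactly with two positive semidefinite matrices of order at most $d/2+1$ [14, 9]. The size of the resulting semidefinite program depends only on $n,m,\theta,\varepsilon$ and the number of facets. Step 1 solves $O(1+\log\hat T)$ feasibility problems of this size. The layers are not used when $x(0)\in S_N$, and we make no claim about their complexity.

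The following property is immediate from Definition 3.1.

**Property 3.3.** *If $T\ge1$ and $P\in\mathcal F(x,\bar x,T)$, then $P(\cdot+1)\in\mathcal F(P_x(1),\bar x,T-1)$. Hence (3.5) remains feasible while the counter runs, its optimal value does not increase, and $x=x^a$ when the counter reaches zero.*

### 3.1. Nearly minimal time: preliminaries

Fix an integer $T\ge n$. By Auerbach's lemma, $\mathbb R^p$ has a basis whose coordinates $z_1,\dots,z_p$ satisfy

$$\max_l|z_l|\le\|z\|\le\sum_l|z_l| . \tag{3.7}$$

The subscript $l$ always refers to these coordinates.

The symbol $\zeta$ denotes both a complex variable and the unit delay, acting on sequences or on functions of a real variable. We put

$$s:=T(1-\zeta).$$

A scalar or vector polynomial can be written as $g=\sum_ig[i]\zeta^i=\sum_jc_js^j$. We define

$$\nu(g):=\sum_j\|c_j\| ,$$

with absolute values in the scalar case. On scalar polynomials $\nu$ is submultiplicative.

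Let $E(\zeta):=[\,I-\zeta A,\ -\zeta B\,]$, so that $w$ is a trajectory if and only if $E(\zeta)w=0$. A *move* is a real vector polynomial $g$ with $Eg=0$. Equivalently, its coefficients form a trajectory from the origin to the origin. A move is *short* if its degree is at most $n$. Since $E(0)=[I,0]$, every move has $g[0]_x=0$.

For a move $g$ and a scalar function $\varphi$ we define

$$(g\star\varphi)(t):=\sum_ig[i]\,\varphi\big((t-i)/T\big).$$

This function is annihilated by $E(\zeta)$, so it satisfies the dynamics for every real $t$. Applying $s^j$ to $\varphi(\cdot/T)$ gives an average of $\varphi^{(j)}$ over $[(t-j)/T,\,t/T]$. Therefore

$$\|(g\star\varphi)(t)\|\le\nu(g)\,\|\varphi\|_{C^n}\qquad\text{for $g$ short and } t\in[0,T]. \tag{3.8}$$

The next lemma is the source of all the uniformity in this paper.

**Lemma 3.4 (Decomposition into short moves).** *Let $f$ be a move of degree at most $T_1<T$. Suppose that*

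$$|f_l(\zeta)|\le K(1+|s|)^{-2n-2}\qquad\text{for all $l$ and all } |\zeta|\le1 .$$

*Then there are short moves $\Phi_0,\dots,\Phi_{T_1+1}$ such that*

$$f=\sum_{\tau=0}^{T_1+1}\zeta^\tau\Phi_\tau,\qquad \sum_\tau\nu(\Phi_\tau)\le12\,m\,n^2(5n)^nK .$$

*Proof.* **Generators.** Write $E$ in the basis (3.7). Its $n\times n$ minors are polynomials of degree at most $n$, and they are not all zero. Let $\Delta$ be a minor with the largest $\nu$, and let $J$ be its set of columns. After scaling a row of $E$ we may assume $\nu(\Delta)=1$.

For each of the $m$ indices $l\notin J$, Cramer's rule gives a short move $F^l$. Its $l$-th coordinate is $\Delta$, its other coordinates outside $J$ vanish, and its coordinates in $J$ are minors of $E$ up to sign. The choice of $\Delta$ and (3.7) give $\nu(F^l)\le n+1$. The vector $\Delta f-\sum_{l\notin J}f_lF^l$ is annihilated by $E$ and vanishes outside $J$, so it is zero. Thus

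$$f=\sum_{l\notin J}F^l\,\frac{f_l}{\Delta}. \tag{3.9}$$

**Division by $\Delta$.** The polynomial $\Delta$ has at most $n$ roots. Hence there is $\rho\in[1-\frac1{2T},1]$ at distance at least $1/(4nT)$ from all their moduli. Write $\Delta=c\prod_k(s-s_k)$. On the circle $|\zeta|=\rho$ we have $|s-s_k|\ge1/(4n)$, and so

$$1+|s_k|\le1+|s|+|s-s_k|\le5n(1+|s|)\,|s-s_k| .$$

Multiplying these inequalities gives, on that circle,

$$1=\nu(\Delta)\le|c|\prod_k(1+|s_k|)\le(5n)^n(1+|s|)^n\,|\Delta(\zeta)| .$$

Let $\chi_l(i)$, $i\in\mathbb Z$, be the Laurent coefficients of $f_l/\Delta$ on the circle. They are real. For $\zeta$ on the circle with argument $\omega\in[-\pi,\pi]$ we have $|s|\ge T|\omega|/\pi$. Also $\rho^{-i}\le2$ for $i\le T$. For $j\in I_n$ and $i\le T$, Cauchy's formula therefore gives

$$|(s^j\chi_l)(i)|\le\frac{2(5n)^nK}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{(1+T|\omega|/\pi)^2}\le\frac{K'}T,\qquad K':=2(5n)^nK. \tag{3.10}$$

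By (3.9), the coefficient sequence of $f$ is $f[\cdot]=\sum_lF^l(\zeta)\chi_l$.

**Truncation.** Let $H_b$ be the indicator of $\{i\ge b\}$ and let $\mathbf e_b$ be the unit impulse at $b$. For any sequence $\chi$ we have $s(H_b\chi)=H_b\,s\chi+T\chi(b-1)\mathbf e_b$. By induction,

$$s^j(H_b\chi)=H_b\,s^j\chi+\sum_{k=0}^{j-1}T\,(s^{j-1-k}\chi)(b-1)\;s^k\mathbf e_b .$$

Expand each $F^l$ in powers of $s$ and use (3.10). For $b\le T$ we obtain

$$\sum_lF^l(\zeta)(H_b\chi_l)=H_b\,f[\cdot]+Y_b(\zeta)\mathbf e_b, \tag{3.11}$$

where $Y_b$ is a vector polynomial of degree less than $n$ with $\nu(Y_b)\le m(n+1)nK'$.

The left side of (3.11) is a trajectory. For $b=0$ and $b=T_1+1$, the term $H_bf[\cdot]$ equals $f[\cdot]$ and $0$ respectively, so it is a trajectory too. Hence $Y_0$ and $Y_{T_1+1}$ are short moves. Subtracting the two identities gives

$$f=\sum_{\tau=0}^{T_1}\zeta^\tau\sum_l\chi_l(\tau)F^l\;-\;Y_0\;+\;\zeta^{T_1+1}Y_{T_1+1}.$$

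This has the required form. By (3.10) and $T_1+1\le T$, the sum of the norms is at most $m(n+1)(2n+1)K'\le12mn^2(5n)^nK$. ∎

We also need Jackson's theorem in the following form [5, Ch. 4]. If $g\in C^k[-1,1]$ and $q\ge k$, then some polynomial of degree at most $q$ differs from $g$ on $[-1,1]$ by at most

$$\frac{(\pi/2)^k\max|g^{(k)}|}{(q+1)\,q\cdots(q-k+2)} .$$

**Lemma 3.5 (Approximation with interpolation).** *Let $\beta\ge M\ge4n$, and let $\varphi\in C^M[-1,1]$ satisfy $|\varphi^{(M)}|\le\beta^M$. Given $2n$ distinct points of $[-1,1]$, there is a polynomial $\hat\varphi$ of degree at most $9\beta$ that equals $\varphi$ at these points and satisfies*

$$\|\varphi-\hat\varphi\|_{C^n}\le(2\beta)^{2n}\,2^{-M}.$$

*Proof.* Apply Jackson's theorem to $\varphi^{(2n)}$ with $k=M-2n\ge M/2$ and $q=\lceil7\beta\rceil+k$. The error is at most $\beta^{2n}(\pi/14)^k\le\beta^{2n}2^{-M}$.

Let $\hat\varphi$ be the $2n$-fold primitive of the approximant that equals $\varphi$ at the given points. Its degree is at most $\lceil7\beta\rceil+M\le9\beta$. By Rolle's theorem, each derivative of $\varphi-\hat\varphi$ of order less than $2n$ has a zero in $[-1,1]$. Its maximum modulus is therefore at most twice that of the next derivative, and the bound follows. ∎

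### 3.2. Nearly minimal time: main theorem

The next lemma contains the main construction. It tolerates a very small violation of the constraints by the given transfer, which will be useful for moving initial states.

**Lemma 3.6 (From transfers to plans).** *Let $w$ be a transfer of length $T_0$ between setpoints $z^0$ and $z^1$, with all values within distance $2^{-M}$ of $\mathcal Z$. Let $T>d$ be an integer with $T\ge(1+\varepsilon)T_0$. Then there is a plan $P\in\mathcal F(x^0,x^1,T)$. If $w$ is admissible, $P$ can be chosen so that every convex function $\ell:\mathcal Z\to[0,1]$ satisfies*

$$\frac1T\sum_{j=0}^{T-1}\ell(P(j))\le\frac1T\sum_{j=0}^{T-1}\ell(w(j))+\varepsilon . \tag{3.12}$$

*Proof.* Put

$$\eta=\frac\varepsilon{10},\quad a=\eta T,\quad\Lambda=\frac{40n}\eta,\quad G=m\Lambda^{8n},\quad\beta=\frac{4M}\eta,\quad\delta=\frac{\eta\theta}{4G\beta^n}.$$

Then $T_0+5a\le T$ and $a>36M\ge2n+3$.

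The inequality $y\le4\cdot2^{y/6}$, applied to $y=M/n$, gives $(2\beta)^{3n}\le\Lambda^{3n}2^{M/2}$. By (3.1) we have $2^{M/2}\ge(m/\theta)^2\Lambda^{20n}$, and also $8/\eta\le\Lambda$. Together these give $8G^2(2\beta)^{3n}\le\eta\theta^22^M$, and hence

$$2G(2\beta)^{2n}2^{-M}\le\delta\theta . \tag{3.13}$$

**(a) Averaging and decomposition.** The increments $w(i)-w(i-1)$ are the coefficients of the move

$$v(\zeta)=(1-\zeta)\sum_{i=0}^{T_0-1}(w(i)-z^0)\zeta^i+\zeta^{T_0}(z^1-z^0).$$

Since $\|w(i)-z^0\|\le2$, we have $|v_l(\zeta)|\le2(1+|s|)$ for $|\zeta|\le1$.

Let $r=2n+3$ and $h=\lfloor a/r\rfloor\ge a/(2r)$, and define

$$\kappa(\zeta)=\Big(\frac{1+\zeta+\dots+\zeta^{h-1}}h\Big)^r,\qquad f=\kappa v .$$

The polynomial $\kappa$ has nonnegative coefficients with sum 1, and degree at most $a-1$. For $|\zeta|\le1$, each of its $r$ factors is bounded by

$$\min\Big\{1,\frac{2T}{h|s|}\Big\}\le\frac{4T/h}{1+|s|}\le\frac\Lambda{1+|s|}.$$

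Lemma 3.4 thus applies to $f$ with $K=2\Lambda^{2n+3}$ and $T_1=T_0+\deg\kappa$. Since $24n^2(5n)^n\Lambda^{2n+3}\le\Lambda^{8n}$, it gives short moves with

$$f=\sum_{0\le\tau\le T_0+a}\zeta^\tau\Phi_\tau,\qquad\sum_\tau\nu(\Phi_\tau)\le G,\qquad\sum_\tau\Phi_\tau(1)=z^1-z^0 . \tag{3.14}$$

**(b) Construction of the plan.** Let $\sigma$ be the distribution function of a sum of $M+1$ independent variables, each uniform on $[0,\eta/(M+1)]$. It is nondecreasing and of class $C^M$. It vanishes for $y\le0$ and equals 1 for $y\ge\eta$. For $j\le M$, its $j$-th derivative is a $j$-th difference quotient of a distribution function, with step $\eta/(M+1)$. Hence $|\sigma^{(j)}|\le\beta^j$.

Put $t_0=T_0+2a$ and

$$\varphi_\tau(y)=(1-\delta)\,\sigma(y-\tau/T)+\delta\,\sigma(y-t_0/T).$$

In words, a fraction $1-\delta$ of each short move is executed on schedule, and the remainder is postponed to time $t_0$. The postponement creates the slack that will absorb the approximation error.

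We have $\varphi_\tau=0$ for $y\le0$ and $\varphi_\tau=1$ for $y\ge1-2\eta$. Lemma 3.5 gives polynomials $\hat\varphi_\tau$ of degree at most $9\beta\le d$, within $(2\beta)^{2n}2^{-M}$ of $\varphi_\tau$ in $\|\cdot\|_{C^n}$, such that

$$\hat\varphi_\tau(-j/T)=0,\qquad\hat\varphi_\tau(1-j/T)=1,\qquad j=1,\dots,n .$$

Define

$$P=z^0+\sum_\tau\Phi_\tau\star\hat\varphi_\tau .$$

This is a polynomial of degree at most $d$ that satisfies (3.3). Since $\Phi_\tau[0]_x=0$, the interpolation conditions and (3.14) give $P_x(0)=x^0$ and $P_x(T)=x^0+\sum_\tau\Phi_\tau(1)_x=x^1$.

**(c) Constraints.** Let $\psi=\kappa(\zeta)\sigma(\cdot/T)$ and $\gamma=(1-\zeta)\psi$. The function $\psi$ rises monotonically from 0 to 1 on $[0,2a-1]$. So $\gamma\ge0$, $\gamma$ vanishes outside $[0,2a]$, and $\sum_{i\in\mathbb Z}\gamma(t-i)=1$ for every real $t$. Summation by parts gives

$$z^0+(f\star\sigma)(t)=\sum_{i\in\mathbb Z}\gamma(t-i)\,w(i).$$

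Let $w'(i)$ be a point of $\mathcal Z$ nearest to $w(i)$, and put $\bar w(t)=\sum_i\gamma(t-i)w'(i)$. Then $\bar w(t)\in\mathcal Z$ for all $t$, and $\bar w(t)=z^1$ for $t\ge t_0$. Moreover $\bar w$ differs from $z^0+f\star\sigma$ by at most $2^{-M}$.

Let $e=\sum_\tau\Phi_\tau\star\sigma(\cdot-t_0/T)$. It vanishes for $t\le t_0$, and (3.8) gives $\|e(t)\|\le G\beta^n$ on $[0,T]$. By (3.14),

$$\sum_\tau\Phi_\tau\star\varphi_\tau=(1-\delta)\,f\star\sigma+\delta e .$$

Using (3.8) and (3.13), we conclude that on $[0,T]$

$$P(t)=\delta z^0+(1-\delta)\bar w(t)+\delta e(t)+\xi(t),\qquad\|\xi(t)\|\le G(2\beta)^{2n}2^{-M}+2^{-M}\le\delta\theta .$$

If $t\le t_0$, then $P(t)=(1-\delta)\bar w(t)+\delta\,(z^0+\xi(t)/\delta)$. The point $z^0+\xi(t)/\delta$ lies in $\mathcal Z$ by the margin of $z^0$.

If $t\ge t_0$, then $\|P(t)-z^1\|\le\delta(1+G\beta^n+\theta)\le\eta\theta$. By the margin of $z^1$, it follows that $P(t)\in(1-\eta)z^1+\eta\mathcal Z$.

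Since $\delta\le\eta$, both cases give

$$P(t)\in(1-\eta)\bar w(t)+\eta\mathcal Z\subseteq\mathcal Z,\qquad t\in[0,T]. \tag{3.15}$$

Hence $P$ is a plan.

**(d) Cost.** If $w$ is admissible, then $w'=w$. By (3.15) and convexity,

$$\ell(P(j))\le\eta+\sum_{b\in\mathbb Z}\gamma(b)\,\ell(w(j-b)).$$

Sum over $j\in I_{T-1}$. A delay $b\in[0,2a]$ increases the sum of $\ell(w(j))$ by at most $2a$. The total excess is at most $3\eta T\le\varepsilon T$. ∎

We can now state the main result.

**Theorem 3.7 (Polynomials are nearly time-optimal).** *Let Assumption 2.1 hold, let $\varepsilon\in(0,1]$, and let $d$ be given by (3.1). Then for all $z^0,z^1\in\mathcal Z_s^\theta$,*

$$\mathcal F(x^0,x^1,T)\ne\emptyset\qquad\text{for every positive integer } T\ge(1+\varepsilon)\,T^*(x^0,x^1).$$

*More generally, for every admissible transfer $w$ from $z^0$ to $z^1$ of length at most $T/(1+\varepsilon)$, some plan in $\mathcal F(x^0,x^1,T)$ satisfies (3.12) for all convex $\ell:\mathcal Z\to[0,1]$.*

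*Proof.* If $T>d$, apply Lemma 3.6. If $T\le d$, interpolate $w$ on $I_T$. The first statement is the case of a time-optimal $w$. ∎

After normalization, (3.12) covers time-averaged distances to the setpoint, such as the performance index of [1]. The restriction to polynomials thus costs little in those indices as well.

We turn to the closed loop. It *settles within $k$ steps of $i_0$* if $x(i)=x^*$ for all $i\ge i_0+k$.

**Theorem 3.8 (Closed loop).** *Let Assumption 2.1 hold, let $x(0)\in S_\infty$, and let the requested setpoint vary arbitrarily in $\mathcal Z_s^\theta$. Then the controller is well defined at all times and the constraints hold. Suppose further that the requested setpoint equals $z^*$ from time $i_0$ on.*

*(i) If the counter is zero at $i_0$, so that the plant is at rest, the loop settles within $\lceil(1+\varepsilon)T^*(x(i_0),x^*)\rceil$ steps of $i_0$.*

*(ii) If the initialization has ended by $i_0$, the loop settles within $2\lceil(1+\varepsilon)T_{\max}\rceil$ steps of $i_0$. No controller can guarantee fewer than $T_{\max}$ steps for all setpoint changes.*

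*(iii) If $i_0=0$ and the controller starts with the initialization, then $x^*$ is asymptotically stable with domain of attraction $S_\infty$. With $T^*=T^*(x(0),x^*)$, the loop settles within*

$$\min\Big\{(1+\varepsilon)T^*+\frac{3M}\theta\big(T_s(x(0))+N\big)+d+1,\ \ \frac4\theta\,(T^*+N)\Big\} \tag{3.16}$$

*steps.*

*Proof.* The initialization is feasible by Definition 2.5. By Property 3.3, Step 2 stays feasible, and Step 1 is executed only at the state of a setpoint. Step 1 terminates by Theorem 3.7. The constraints hold by (3.4).

If all positive integer lengths $T\ge\bar T$ are feasible, then Step 1 returns

$$\hat T\le\max\{1,\lceil\bar T\rceil\}, \tag{3.17}$$

because $\hat T=1$ or $\hat T-1$ is infeasible. Monotonicity of feasibility in $T$ is not needed. At $x=x^*$ we get $\hat T=1$, and the state remains at $x^*$. With Theorem 3.7 this proves (i).

For (ii), the counter reaches zero within $\lceil(1+\varepsilon)T_{\max}\rceil$ steps, and then (i) applies. The lower bound holds because the plant may be at rest at one end of a pair of setpoints that attains $T_{\max}$.

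**Settling time in (iii).** Let the initialization end at $z^a$ after $T_b$ steps, so that

$$1\le T_b\le T_s(x(0))+N\le T^*+N .$$

Let $w^a$ be its trajectory, continued by $z^a$. Let $w^*$ be a time-optimal trajectory from $x(0)$ to $x^*$, continued by $z^*$. Since both start at the same state,

$$\tilde w(i):=z^a+w^*(i)-w^a(i)\quad(i\ge0),\qquad\tilde w(i):=z^a\quad(i<0),$$

is a transfer from $z^a$ to $z^*$ of length $\max\{T^*,T_b\}$. It satisfies $\|\tilde w(i)-z^a\|\le1$, and it can violate the constraints only for $0\le i<T_b$.

Lemma 2.4 gives $T^*(x^a,x^*)\le\lceil1/\theta\rceil(T^*+N)$. By (i), the total time is at most $(1+2\lceil1/\theta\rceil)(T^*+N)$. This implies the second bound in (3.16).

For the first bound we dilute the violation by averaging. Let $q=\lceil M/\theta\rceil$. Put $\alpha_k=\theta(1-\theta)^k$ for $k<q$ and $\alpha_q=(1-\theta)^q\le2^{-M}$. These weights sum to 1, so

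$$w(i)=\sum_{k=0}^q\alpha_k\,\tilde w(i-kT_b)$$

is a transfer of length at most $T^*+(q+1)T_b$.

At any time $i$, at most one index $k$ has $0\le i-kT_b<T_b$. If there is none, $w(i)\in\mathcal Z$. Otherwise the copies with smaller index lie in $\mathcal Z$, and those with larger index equal $z^a$. If $k<q$, the weighted mean of the copies with index at least $k$ is $z^a+\theta(\tilde w(i-kT_b)-z^a)\in\mathcal Z$, so again $w(i)\in\mathcal Z$. If $k=q$, then $w(i)$ is within $\alpha_q$ of $\mathcal Z$.

Lemma 3.6 and (3.17) now give $\hat T\le(1+\varepsilon)T^*+2(q+1)T_b+d+1$. Adding $T_b$ and using $2q+3\le3M/\theta$ proves the first bound.

**Stability in (iii).** Let $1\le T\le d$. Whenever the linear equations for steering $x$ to $x^*$ in $T$ steps are solvable, their solution closest to $z^*$ in the Euclidean norm deviates from $z^*$ linearly in $x-x^*$. They are always solvable for $T=N$. For $x$ close to $x^*$ this solution is admissible, so it gives a plan.

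Let $\varrho$ be the Euclidean distance from $x(0)$ to $x^*$. For small $\varrho$ we have $x(0)\in S_N$, and the optimal value of (3.6) is $O(\varrho^2)$. Hence $z^a-z^*=O(\varrho)$. By Property 3.3 the state stays within $O(\varrho)$ of $x^*$ during the initialization.

Next, $T^*(x^a,x^*)\le N$, so $\hat T\le2N\le d$. The same argument then bounds the second plan by $O(\varrho)$. After that plan the state equals $x^*$. This proves Lyapunov stability. Attractivity on $S_\infty$ follows from (3.16). ∎

On $S_N$, the domain of MPCT, we have $T_s\le N$. There (3.16) gives $(1+\varepsilon)T^*$ plus a constant that depends only on $n,m,\theta,\varepsilon$, and no layers are used. This should be compared with Proposition 2.7.

The minimum time can be exponential in the encoding length of the data, as for a single integrator with a small input bound. A time-optimal input sequence then cannot even be listed in polynomial time. A nearly optimal plan can still be computed.

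**Corollary 3.9 (Approximation scheme).** *Let Assumption 2.1 hold. Suppose that $A$, $B$ and $\varepsilon$ are rational, that $\mathcal Z$ is a polytope given by rational inequalities, and that $z^0,z^1$ are rational equilibria in its interior. Then an admissible transfer of length at most $\lceil(1+\varepsilon)T^*(x^0,x^1)\rceil$, represented by the coefficients of a polynomial, can be computed in time polynomial in the encoding length and in $1/\varepsilon$.*

*Proof.* A common margin $\theta$ of polynomial encoding length is obtained by linear programming. Hence $d$ is polynomially bounded. So is $\log(1+T^*)$, by Lemma 2.4 applied to a rational transfer of length $n$.

Run the search of Step 1 with (3.4) imposed only on $I_{T-1}$. Any solution is still an admissible transfer, and Theorem 3.7 and (3.17) still bound its length. It is enough to impose (3.3) at the first $\min\{T,d+1\}$ instants.

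Each test concerns a rational polyhedron in $p(d+1)$ variables, and each of its inequalities has polynomial encoding length. A violated inequality corresponds to an integer in $I_{T-1}$ at which a given rational polynomial is negative. Such an integer can be found, or excluded, in polynomial time by real root isolation. With this separation oracle, the ellipsoid method finds a point of the polyhedron or proves it empty in polynomial time [8, Theorem 6.4.1]. The number of tests is $O(\log(2+T^*))$. ∎

## 4. Illustrative example: the degree cannot be much smaller

We now consider a double integrator coupled to undamped oscillators. Its time-optimal input has a single switch, and a little extra time gives almost no freedom to smooth that switch. In this section $d$ is an arbitrary degree.

**Theorem 4.1 (Lower bound on the degree).** *There is an absolute constant $c>0$ with the following property. Let $n=4k+2$ with $k\ge1$, let $0<\varepsilon\le c$, and let $d<c\,n\,\varepsilon^{-n/(n+2)}$. Then there are a controllable single-input system of order $n$, box constraints, and two setpoints with $\theta=1/4$, for which no admissible transfer of length $T\le\lceil(1+\varepsilon)T^*\rceil$ has an input that agrees on $I_{T-1}$ with a polynomial of degree at most $d$.*

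*Proof.* **The plant.** For an integer $L>2k$ let $\omega=\exp(2\pi\sqrt{-1}/L)$, and define the real polynomial

$$\alpha(\zeta)=\prod_{j=-k}^k(1-\omega^j\zeta)^2 .$$

Consider $\alpha(\zeta)y=u$ with state $x(i)=(y(i-1),\dots,y(i-n))$. This system is controllable. Its equilibria have constant $y$ and $u=0$.

Let $u^\circ=1$ on $[0,L)$, $u^\circ=-1$ on $[L,2L)$, and $u^\circ=0$ elsewhere. Let $y^\circ$ be the response from the origin. Its increments have generating function $(1-\zeta^L)^2/\alpha(\zeta)$, which is a polynomial of degree $2L-n$. Thus $u^\circ$ produces a transfer of length $2L$ from the origin to an equilibrium $z^1$. Impose $|u|\le1$ and $|x_j|\le2\max|y^\circ|$. This transfer is then admissible, and both of its ends have margin $1/4$.

**An identity for all transfers.** Let $(y,u)$ be any admissible transfer of length $T$ between the same setpoints. Then $y-y^\circ$ has finite support, so the generating polynomial of $u-u^\circ$ is divisible by $\alpha$. Hence $u-u^\circ$ is orthogonal to the sequences $\omega^{ji}$ and $i\,\omega^{ji}$ for $|j|\le k$. In particular it is orthogonal to

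$$\lambda(i)=g(i/L-1),\qquad g(t)=-t\sin^{2k}(\pi t).$$

On $[0,2L)$ we have $\lambda u^\circ=|\lambda|$ and $|u|\le1$. Therefore

$$\sum_{i=0}^{2L-1}|\lambda(i)|\,|u(i)-u^\circ(i)|=\sum_{2L\le i<T}\lambda(i)u(i). \tag{4.1}$$

If $T<2L$, the right side is zero, while the term $i=2L-1$ on the left is positive. So $T^*=2L$. If $T\le\lceil2L(1+\varepsilon)\rceil$, the right side is at most $3(2\varepsilon L+1)(2\pi\varepsilon)^{2k}$.

**Passage to the limit.** Suppose that for every $L$ there is such a transfer with $u(i)=-U_L(i/L-1)$ on $I_{T-1}$ and $\deg U_L\le d$. The polynomials $U_L$ are bounded by 1 on grids of mesh $1/L$. A subsequence therefore converges uniformly on $[-1,1]$ to a polynomial $U$ of degree at most $d$, with $|U|\le1$ there. Dividing (4.1) by $L$ gives

$$\int_{-1}^1|g(t)|\,|U(t)-\operatorname{sgn}t|\,dt\le(2\pi\varepsilon)^{2k+1}.$$

Let $d'=\max\{d,4k\}$ and $r=k/d'\le1/4$. Put $W(t)=U(rt)$ and

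$$\mu=\int_{1\le|t|\le2}|W(t)-\operatorname{sgn}t|\,dt .$$

For $r\le|t|\le2r$ we have $|g(t)|\ge r^{2k+1}$. Hence

$$r^{2k+2}\mu\le(2\pi\varepsilon)^{2k+1}. \tag{4.2}$$

**A lower bound for $\mu$.** Bernstein's inequality gives $|U|\le e^{d'b}$ inside the ellipse with semi-axes $\cosh b$ and $\sinh b$. This ellipse contains the disc of radius $b$. Thus $|W(t)|\le e^{k|t|}$ for all complex $t$.

Let $q=3000k$, and let $W_0$ be the Taylor polynomial of $W$ at 0 of degree $q-1$. Cauchy's estimates on $|t|=3000$ give

$$|W-W_0|\le\epsilon_0:=2\,(2e/3000)^q\qquad\text{on }[-2,2].$$

The $j$-th Legendre polynomial of the interval $[1,2]$ is bounded by 1 there, and by $14^j$ on $[-2,2]$. Expanding $W_0-1$ in these polynomials gives

$$\max_{[-2,2]}|W_0-1|\le q^214^q\int_1^2|W_0-1|\,dt\le56^q(\mu+\epsilon_0).$$

If $\mu\le1$, then $W\le0$ at some point of $[-2,-1]$. It follows that

$$1\le\epsilon_0+56^q(\mu+\epsilon_0)\le\tfrac12+56^q\mu .$$

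In every case $\mu\ge c_0^k$ for an absolute constant $c_0\in(0,1)$.

By (4.2) we obtain $r\le C\varepsilon^{n/(n+2)}$ with $C$ absolute. Equivalently, $d'\ge k\,\varepsilon^{-n/(n+2)}/C$. For $\varepsilon$ below an absolute constant the right side exceeds $4k$, so $d'=d$. Since $k\ge n/6$, this contradicts the hypothesis on $d$ when $c$ is small enough. Hence some $L$ gives the required system. ∎

**Remark 4.2.** If $n\ge\log(1/\varepsilon)$, then $\varepsilon^{-n/(n+2)}\ge e^{-2}/\varepsilon$. For these $n=4k+2$, small $\varepsilon$, one input and $\theta=1/4$, the least degree that works for all plants therefore lies between constant multiples of $n/\varepsilon$ and $(n/\varepsilon)\log(2n/\varepsilon)$.

## 5. Conclusions

For a nominal controllable linear system with compact convex constraints, changes between setpoints with a margin can be made within a factor $1+\varepsilon$ of the minimum time along polynomial trajectories. The required degree depends only on the dimensions, the margin and $\varepsilon$, and its order is sharp up to a logarithm in the range of Remark 4.2. The resulting controller avoids the unbounded slowdown of short-horizon MPCT, and with the layers of [1] it retains the maximal domain of attraction.

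Three limitations remain. The factor $1+\varepsilon$ holds without an additive term only from rest, and a moving state incurs the stopping-time term in (3.16). The constants in (3.1) are large, and we have not studied numerically which degrees suffice in practice. Disturbances and model errors are not treated.
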